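\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sref}[1]{\S\ref{#1}}

\title{Many-Channel Convolutional Networks are Gaussian Processes\\ by the Ordinary Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{novak} proved that a deep convolutional network with a Gaussian prior on its parameters converges to a Gaussian process when the channel counts of its hidden layers grow at arbitrary relative rates. We give a short proof of this theorem at full strength. Once all networks are built from one array of Gaussian vectors, the induction over layers needs a single pathwise inequality and the law of large numbers for an i.i.d.\ sequence. It needs no concentration estimate, no continuity of the limiting kernel map, and no non-degeneracy of covariances.

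An appendix adapts the argument to every Borel nonlinearity with finite Gaussian second moments.
\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) with independent Gaussian weights and biases defines a prior over functions. \citet{novak} showed that this prior tends to a Gaussian process (GP) as the smallest hidden channel count tends to infinity, provided the nonlinearity is absolutely continuous with exponentially bounded derivative.

The difficulty is that the channels of a layer are i.i.d.\ only conditionally on the lower layers. Their common law is random and changes with the widths, so the law of large numbers does not apply directly. In the proof below, networks of all widths share the same noise, and the lower layers act on a given layer through one matrix of fixed size. Replacing this matrix by its limit costs at most the distance between the two, multiplied by an i.i.d.\ average \emph{that does not involve the lower layers}. The ordinary law of large numbers then suffices.

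This note contributes the following.
\begin{enumerate}
\item We prove the main theorem of \citet[\S2.2.3]{novak}, together with the convergence of the activation covariances and of the hidden pre-activations (\sref{sec:main}). The induction step is inequality~\eqref{eq:key}.
\item We check that the same proof covers their padding, striding, pooling and readout variants (\sref{sec:layers}).
\item Their appendix also treats an abstract class $\Psi$ of nonlinearities, defined by three conditions. We show that the first condition alone is enough (\sref{app:borel}). The main proof does not use this extension.
\end{enumerate}
Like the original theorem, these results concern the prior and assume Gaussian parameters. They give no rate of convergence.

\subsection{Related work}

The GP limit was found by \citet{neal} for one hidden layer, and by \citet{lee} and \citet{matthews} for deep fully connected networks. \citet{daniely} proved concentration of the empirical kernels. Convolutional kernels were derived by \citet{novak} and \citet{garriga}. We take the model, the notation and the conditional Gaussian structure from \citet{novak}.

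Several later proofs restrict the growth of the nonlinearity. \citet{bracale} and \citet{hanin} treat fully connected networks under polynomial bounds, as do \citet{bd} for CNNs. The last two papers allow non-Gaussian weights. \citet{basteri} and \citet{agazzi} obtain Wasserstein rates for Lipschitz nonlinearities. Discontinuous nonlinearities obeying a growth bound are covered by \citet{long} for one input and equal widths, and by \citet{yang1} for general architectures with comparable widths.

The closest work is \citet{bdl}. Alongside a large deviation principle, they give a streamlined treatment of the CNN limit, for continuous nonlinearities of growth $e^{O(|s|^r)}$ with $r<2$, assuming that all channel counts are asymptotically proportional. They view the covariances as a Markov chain, write its transition kernels using matrix square roots, and pass from the covariance limit to the Gaussian limit by continuous mapping.\footnote{Our comparison is with the statements and framework in \S\S1--4 of that paper. We have not examined the proofs in its \S5.}

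The tools used here are known. The square root representation in \sref{sec:step1} appears in \citet{hanin} and \citet{bdl}, and \sref{sec:step3} is the final step of the latter. Coupling a network to its limit through common Gaussian noise is used by \citet{basteri} and \citet{agazzi}. Controlling a parameter-dependent average by an average of random Lipschitz constants is classical in statistics \citep[e.g.][]{andrews}. Our observation is that this last device, applied pathwise in the coupling, replaces all the estimates of the original proof.

\section{One inequality gives the many-channel limit}\label{sec:main}

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Network.} Fix a finite set $\X$ of inputs, each with $n^0$ channels and $d$ pixels arranged on a circle. A channel, evaluated at all inputs and pixels, is a vector in $\R^N$ with $N=|\X|d$. Let $y^0_1,\dots,y^0_{n^0}$ be the input channels, $\one$ the all-ones vector, and $\tau_\beta$ the shift $(\tau_\beta y)_\alpha(x)=y_{\alpha+\beta}(x)$. For $0\le l\le L$ and $1\le i\le n^{l+1}$, put
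\begin{equation}\label{eq:net}
z^l_i=\sum_{j=1}^{n^l}\sum_{\beta=-k}^{k}\omega^l_{ij,\beta}\,\tau_\beta y^l_j+b^l_i\one,
\qquad y^{l+1}_i=\phi(z^l_i),
\end{equation}
where $\phi:\R\to\R$ acts on each coordinate. The parameters $\omega^l_{ij,\beta}\sim\N(0,v_\beta\sigma_\omega^2/n^l)$ and $b^l_i\sim\N(0,\sigma_b^2)$ are independent, with fixed $v_\beta,\sigma_\omega,\sigma_b\ge0$.

\textbf{Covariances.} The activation covariance is $K^l=\frac1{n^l}\sum_{j}y^l_j(y^l_j)^T$. On positive semi-definite (PSD) matrices define
\[
\A(K)=\sigma_b^2\one\one^T+\sigma_\omega^2\sum_\beta v_\beta\,\tau_\beta K\tau_\beta^T,
\qquad
\C(\Sigma)=\E_{u\sim\N(0,\Sigma)}\left[\phi(u)\phi(u)^T\right],
\]
and set $K^l_\infty=(\C\circ\A)^l(K^0)$. The PSD square root is continuous, including at singular matrices. Indeed, if $\Sigma_t\to\Sigma$, then the roots $\Sigma_t^{1/2}$ are bounded, and each of their limit points is a PSD matrix with square $\Sigma$, hence equals $\Sigma^{1/2}$.

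\textbf{Nonlinearity.} Assume that, for some $c>0$,
\begin{equation}\label{eq:H}
\phi\text{ is absolutely continuous on bounded intervals, and } |\phi'(s)|\le ce^{c|s|}\text{ a.e.}
\tag{H}
\end{equation}
Then $|\phi(s)|\le|\phi(0)|+e^{c|s|}$, so after enlarging $c$ we also have $|\phi(s)|\le ce^{c|s|}$. On $[-r,r]$, the number $ce^{cr}$ is thus both a bound and a Lipschitz constant for $\phi$. Consequently each entry $F(u)=\phi(u_p)\phi(u_q)$ of $\phi(u)\phi(u)^T$ satisfies
\begin{equation}\label{eq:lip}
|F(u)-F(u')|\le 2c^2e^{2cr}\,|u-u'|\qquad\text{whenever } |u|,|u'|\le r.
\end{equation}
Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the operator norm.

\textbf{Limits.} The depth, $n^0$ and $n^{L+1}$ are fixed. The hidden widths are arbitrary functions of $t\in\mathbb N$ with $\min\{n^1,\dots,n^L\}\to\infty$. Limits are taken as $t\to\infty$, and $t$ is left out of the notation.

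\subsection{Proof of the correspondence}

\subsubsection{Networks of all widths can be built from the same Gaussian vectors}\label{sec:step1}

Given $z^0,\dots,z^{l-1}$, the channels $z^l_i$ in \eqref{eq:net} are linear in disjoint sets of independent centered Gaussian parameters. They are therefore independent centered Gaussian vectors, each with covariance
\[
\sum_{j,\beta}\frac{v_\beta\sigma_\omega^2}{n^l}(\tau_\beta y^l_j)(\tau_\beta y^l_j)^T+\sigma_b^2\one\one^T=\A(K^l).
\]
Take i.i.d.\ vectors $g^l_i\sim\N(0,I_N)$, for $l\ge0$ and $i\ge1$, the same for every $t$. Starting from $K^0$, define
\begin{equation}\label{eq:coupling}
S^l=\A(K^l)^{1/2},\qquad z^l_i=S^lg^l_i,\qquad
K^{l+1}=\frac1{n^{l+1}}\sum_{i=1}^{n^{l+1}}\phi(z^l_i)\phi(z^l_i)^T.
\end{equation}
Here too the $z^l_i$ are i.i.d.\ $\N(0,\A(K^l))$ given the lower layers. These conditional laws determine the joint law, so for each $t$ the pre-activations and covariances in \eqref{eq:coupling} have the same joint law as those of the network. We work with \eqref{eq:coupling} from now on, and write $S^l_\infty=\A(K^l_\infty)^{1/2}$.

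\subsubsection{Each activation covariance stays close to an i.i.d.\ average}\label{sec:step2}

\begin{claim}\label{claim}
In \eqref{eq:coupling}, almost surely $K^l\to K^l_\infty$ and $S^l\to S^l_\infty$ for $0\le l\le L$.
\end{claim}

\begin{proof}
The first limit implies the second, because $\A$ and the square root are continuous. Both are trivial for $l=0$. Suppose that they hold for some $l<L$. Fix an entry $F(u)=\phi(u_p)\phi(u_q)$, put $n=n^{l+1}$, and let $R$ be the constant $\|S^l_\infty\|+1$. Almost surely $\|S^l\|\le R$ for all large $t$. For such $t$, apply \eqref{eq:lip} to $S^lg^l_i$ and $S^l_\infty g^l_i$ with $r=R|g^l_i|$, and average over $i$:
\begin{equation}\label{eq:key}
\left|\,[K^{l+1}]_{pq}-\frac1n\sum_{i=1}^nF(S^l_\infty g^l_i)\right|
\;\le\;
\|S^l-S^l_\infty\|\cdot\frac1n\sum_{i=1}^n2c^2\,|g^l_i|\,e^{2cR|g^l_i|}.
\end{equation}
Each of the two averages runs over the first $n$ terms of an i.i.d.\ sequence that does not depend on $t$. The terms are integrable, since $|g^l_i|$ has all exponential moments. By the strong law of large numbers, almost surely the left average tends to $\E F(S^l_\infty g^l_1)=[K^{l+1}_\infty]_{pq}$ and the right average has a finite limit. As $\|S^l-S^l_\infty\|\to0$, we get $[K^{l+1}]_{pq}\to[K^{l+1}_\infty]_{pq}$.
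\end{proof}

\subsubsection{The pre-activations converge with their covariance}\label{sec:step3}

By Claim~\ref{claim}, $z^l_i=S^lg^l_i\to S^l_\infty g^l_i$ almost surely, and these limits are i.i.d.\ $\N(0,\A(K^l_\infty))$ as $i$ varies. Almost sure convergence implies convergence in distribution, which depends only on the laws and so transfers to \eqref{eq:net}. When the limit is constant, it is the same as convergence in probability. We have proved the theorem of \citet{novak}.

\medskip
\noindent\textbf{Result.} Assume \eqref{eq:H}, and let $\min\{n^1,\dots,n^L\}\to\infty$ in the network \eqref{eq:net}. For $0\le l\le L$ and every fixed $m$ (with $m\le n^{L+1}$ if $l=L$),
\[
K^l\xrightarrow{\;P\;}K^l_\infty,
\qquad
(z^l_1,\dots,z^l_m)\xrightarrow{\;\mathcal D\;}\N\left(0,\A(K^l_\infty)\otimes I_m\right).
\]
In particular, the output $z^L$ converges in distribution to $\N\left(0,\A(K^L_\infty)\otimes I_{n^{L+1}}\right)$.

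\medskip
The Gaussian limit extends to countable $\X$, because weak convergence on $\R^{\mathbb N}$ with the product topology is equivalent to convergence of all finite-dimensional marginals \citep[\S2]{billingsley}.

\section{Other layers and readouts need no further argument}\label{sec:layers}

Consider any layer of the form
\begin{equation}\label{eq:general}
z^l_i=\frac1{\sqrt{n^l}}\sum_{j=1}^{n^l}\sum_\beta w^l_{ij,\beta}B_\beta y^l_j+\mathbf b^l_i,
\qquad\text{with}\qquad
\A(K)=D+\sum_\beta B_\beta KB_\beta^T .
\end{equation}
The weights $w^l_{ij,\beta}\sim\N(0,1)$ and bias vectors $\mathbf b^l_i\sim\N(0,D)$ are independent. The matrix $D$ and the finitely many, possibly rectangular, matrices $B_\beta$ may depend on $l$ but not on the widths. As in \sref{sec:step1}, the channels are conditionally i.i.d.\ $\N(0,\A(K^l))$. The proof used only this fact and the continuity of $\A$. Hence the Result holds for every stack of such layers, with each layer's own $\A$ and with $g^l_i$ of the matching dimension.

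\subsection{Padding, strides and pooling}

The layer \eqref{eq:net} has $B_\beta=\sigma_\omega\sqrt{v_\beta}\,\tau_\beta$ and $D=\sigma_b^2\one\one^T$. For same padding, let $\tau_\beta$ fill in zeros at the boundary. For valid padding, drop the boundary rows. In several spatial dimensions, let $\alpha$ and $\beta$ be tuples. A stride or an average pooling multiplies each channel by a fixed matrix $Q$, which replaces $(B_\beta,D)$ by $(QB_\beta,QDQ^T)$. A locally connected layer has one matrix $\Pi_\alpha B_\beta$ for each pair $(\alpha,\beta)$ and bias covariance $\sum_\alpha\Pi_\alpha D\Pi_\alpha$, where $\Pi_\alpha$ projects onto the coordinates at pixel $\alpha$.

\subsection{Vectorization and projection}

A readout is one more layer of the form \eqref{eq:general}, with one output channel per class and $D=\sigma_b^2\one\one^T$. The width $n^{L+1}$ is now hidden and also tends to infinity. Flattening followed by a dense layer has one matrix per pixel, $(B_\alpha y)(x)=\sigma_\omega d^{-1/2}y_\alpha(x)$. Projection on $h\in\R^d$ followed by a dense layer has the single matrix $(By)(x)=\sigma_\omega\sum_\alpha h_\alpha y_\alpha(x)$. The class outputs therefore converge to i.i.d.\ centered Gaussian vectors indexed by $\X$, with respective covariances
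\[
\frac{\sigma_\omega^2}{d}\sum_\alpha[K^{L+1}_\infty]_{\alpha,\alpha}+\sigma_b^2\one\one^T
\qquad\text{and}\qquad
\sigma_\omega^2\sum_{\alpha,\alpha'}h_\alpha h_{\alpha'}[K^{L+1}_\infty]_{\alpha,\alpha'}+\sigma_b^2\one\one^T .
\]
Here $[K]_{\alpha,\alpha'}$ is the $|\X|\times|\X|$ block at pixels $\alpha,\alpha'$. The choice $h=(1/d,\dots,1/d)$ gives global average pooling, and a coordinate vector $h$ selects one pixel.

\section{Discussion}

\subsection{The pathwise bound removes the conditional estimates}

An argument that studies $K^{l+1}$ given $K^l$ has three tasks. It must show that the conditional mean $\C(\A(K^l))$ is continuous in $K^l$, that the fluctuations around this mean are small uniformly for $K^l$ near its limit, and that the conditioning can be removed. \citet{novak} use, respectively, a Lipschitz estimate for Gaussian integrals, a uniform Chebyshev bound, and a union bound over exceptional events. They then finish with characteristic functions.

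None of the three tasks arises in \sref{sec:step2}. The map $\C$ is evaluated only at the deterministic matrices $\A(K^l_\infty)$. No variance is computed, and no limit is exchanged with an expectation. The law of large numbers is applied to fixed i.i.d.\ sequences, never to a triangular array.

\subsection{Unconditional moments can be infinite}

The proofs of \citet{hanin} and \citet{bd} carry unconditional moments through the layers. The first uses a variance decomposition for all polynomially bounded observables, and the second a law of large numbers for exchangeable arrays. Under \eqref{eq:H} such moments need not exist. Take $\phi(s)=e^s$, $\sigma_\omega>0$, and a fully connected network with one nonzero input. Then $K^1\ge e^{2z^0_1}/n^1$, so the second-layer covariance has
\[
\E[K^2]=\E\exp\left(2\sigma_b^2+2\sigma_\omega^2K^1\right)=\infty
\]
at every finite width. Those arguments would need an extra localization step to reach the full theorem. Inequality \eqref{eq:key} uses no moment of the finite network.

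\subsection{Singular covariances are not a special case}

The original proof keeps all variances away from zero. It also uses that the Cholesky factor of a $2\times2$ covariance is Lipschitz in the covariance, which fails near singular matrices. With unit variances and correlations $1$ and $1-\varepsilon$, the lower right entries of the factors are $0$ and $\sqrt{2\varepsilon-\varepsilon^2}$. Our proof needs only continuity of the square root, so linearly dependent patches and zero variances are included.

\section{Conclusion}

The many-channel limit follows from conditional Gaussianity, continuity of the matrix square root, and the i.i.d.\ law of large numbers applied to both sides of \eqref{eq:key}. Each width enters only as the length of an average, which explains why the relative growth of the widths is irrelevant.

\begin{thebibliography}{99}\small

\bibitem[Agazzi et~al.(2026)]{agazzi}
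A.~Agazzi, E.~Mosig Garc\'ia, and D.~Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.

\bibitem[Andrews(1992)]{andrews}
D.~W.~K. Andrews. Generic uniform convergence. \emph{Econometric Theory}, 8:241--257, 1992.

\bibitem[Bassetti \& De~Palma(2026)]{bd}
F.~Bassetti and V.~De~Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928, 2026.

\bibitem[Bassetti et~al.(2026)]{bdl}
F.~Bassetti, V.~De~Palma, and L.~Ladelli. Large deviation principles for convolutional Bayesian neural networks. arXiv:2603.06023, 2026.

\bibitem[Basteri \& Trevisan(2024)]{basteri}
A.~Basteri and D.~Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. \emph{Machine Learning}, 113, 2024. arXiv:2203.07379.

\bibitem[Billingsley(1999)]{billingsley}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

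\bibitem[Bracale et~al.(2021)]{bracale}
D.~Bracale, S.~Favaro, S.~Fortini, and S.~Peluchetti. Large-width functional asymptotics for deep Gaussian neural networks. \emph{ICLR}, 2021.

\bibitem[Daniely et~al.(2016)]{daniely}
A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.

\bibitem[Garriga-Alonso et~al.(2019)]{garriga}
A.~Garriga-Alonso, C.~E. Rasmussen, and L.~Aitchison. Deep convolutional networks as shallow Gaussian processes. \emph{ICLR}, 2019.

\bibitem[Hanin(2021)]{hanin}
B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. arXiv:2107.01562, 2021.

\bibitem[Lee et~al.(2018)]{lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

\bibitem[Long \& Sedghi(2019)]{long}
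P.~M. Long and H.~Sedghi. On the effect of the activation function on the distribution of hidden nodes in a deep network. arXiv:1901.02104, 2019.

\bibitem[Matthews et~al.(2018)]{matthews}
A.~G. de~G. Matthews, M.~Rowland, J.~Hron, R.~E. Turner, and Z.~Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.

\bibitem[Neal(1996)]{neal}
R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem[Novak et~al.(2019)]{novak}
R.~Novak, L.~Xiao, J.~Lee, Y.~Bahri, G.~Yang, J.~Hron, D.~A. Abolafia, J.~Pennington, and J.~Sohl-Dickstein. Bayesian deep convolutional networks with many channels are Gaussian processes. \emph{ICLR}, 2019. arXiv:1810.05148.

\bibitem[Yang(2019)]{yang1}
G.~Yang. Tensor programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes. \emph{NeurIPS}, 2019.

\bibitem[Yang(2020)]{yang3}
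G.~Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

\end{thebibliography}

\appendix

\section{The equivalence for square-integrable nonlinearities}\label{app:borel}

\subsection{Setup}

\citet{novak} reach their main theorem through a class $\Psi$ of nonlinearities. Membership requires locally bounded Gaussian second moments, a Lipschitz kernel map, and a uniform law of large numbers. The next theorem covers this class and shows that the last two requirements can be dropped.

\begin{theorem}\label{thm:borel}
Let $\phi$ be a Borel function with $\E\phi(\xi)^2<\infty$ for every centered real Gaussian $\xi$. Then the conclusions of the Result hold for every network with layers of the form \eqref{eq:general}.
\end{theorem}

We compare $K^{l+1}$ with the same i.i.d.\ average as before, now in conditional mean. A similar comparison in mean appears in \citet[Lemma 2.5]{bd}. Since $\phi$ may be discontinuous, we also track null spaces, an idea related to the rank stability of \citet{yang3}. The following lemma takes the place of \eqref{eq:lip}.

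\begin{lemma}\label{lem:L1}
Let $\phi$ be as in Theorem~\ref{thm:borel}, $F(u)=\phi(u_p)\phi(u_q)$, $g\sim\N(0,I)$, and let $S$ be PSD. Then $\Delta(T)=\E|F(Tg)-F(Sg)|$ tends to $0$ as $T\to S$ through PSD matrices with $\ker T=\ker S$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:borel}}

The construction \eqref{eq:coupling} needs no regularity of $\phi$. We prove by induction that
\[
\text{(i) }K^l\xrightarrow{\;P\;}K^l_\infty,
\qquad
\text{(ii) }P(\ker K^l=\ker K^l_\infty)\to1.
\]
By (i), $S^l\to S^l_\infty$ in probability, and the theorem follows as in \sref{sec:step3}.

Both statements are trivial for $l=0$. Assume them for some $l<L$, and put $n=n^{l+1}$. For PSD $K$, a vector $a$ lies in $\ker\A(K)$ exactly when $Da=0$ and $B_\beta^Ta\in\ker K$ for all $\beta$. A PSD matrix has the same null space as its square root. So the event $U=\{\ker S^l=\ker S^l_\infty\}$ has probability tending to $1$.

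\textbf{(i)} Let $Y$ be the left side of \eqref{eq:key}, and define $\Delta$ with $S=S^l_\infty$. The $g^l_i$ are independent of $S^l$, so $\E[Y\mid S^l]\le\Delta(S^l)$. Lemma~\ref{lem:L1} gives $\Delta(S^l)\to0$ in probability. Therefore
\[
\E\min\{1,Y\}\le\E\min\{1,\Delta(S^l)\}\to0.
\]
The variables $F(S^l_\infty g^l_i)$ are i.i.d., and integrable by Cauchy--Schwarz. Their average tends to $[K^{l+1}_\infty]_{pq}$, which proves (i) for $l+1$.

\textbf{(ii)} Let $V$ be the range of $S^l_\infty$, equipped with Lebesgue measure (a unit mass if $V=\{0\}$). If $a\in\ker K^{l+1}_\infty$, then $\E(a^T\phi(S^l_\infty g^l_1))^2=0$, so $a^T\phi(u)=0$ for almost every $u\in V$. On $U$, each $S^lg^l_i$ has a density on $V$ given $S^l$. Hence $K^{l+1}a=0$ almost surely on $U$. Letting $a$ run through a basis gives $\ker K^{l+1}_\infty\subseteq\ker K^{l+1}$ almost surely on $U$. Every matrix close enough to $K^{l+1}_\infty$ has at least its rank. By (i), the inclusion is thus an equality with probability tending to $1$. \qed

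\subsection{Proof of Lemma \ref{lem:L1}}

Let $V$ be the range of $S$ and $r=\dim V$. If $r=0$, then $T=S$ and there is nothing to prove. Otherwise, choose $R>1$ such that the eigenvalues of $S$ on $V$ lie in $(1/R,R)$. The same holds for every admissible $T$ near $S$. For such $T$, including $S$ itself, the density of $Tg$ on $V$ is at most $(2\pi)^{-r/2}R^re^{-|u|^2/(2R^2)}$. This is $R^{2r}$ times the density of $\mu=\N(0,R^2I_V)$.

By Cauchy--Schwarz, $F\in L^1(\mu)$. For every bounded continuous $G$ on $V$,
\[
\Delta(T)\le2R^{2r}\|F-G\|_{L^1(\mu)}+\E|G(Tg)-G(Sg)|.
\]
The last term tends to $0$ as $T\to S$, by bounded convergence. The first can be made arbitrarily small, because bounded continuous functions are dense in $L^1(\mu)$. \qed

\end{document}
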